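# Unequal Penalties and the Least Number of Blocks in Divide and Conquer Kernel-based Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer regularized least squares is normally run with one penalty on all blocks, and its theory asks how many blocks can be used before accuracy is lost. This paper asks what is gained by giving the blocks different penalties. We study $L^2$ estimation of a slope outside the kernel space in two models: a Sobolev kernel with a square-exponential covariance, and the same two kernels with their roles exchanged. In both we determine the best worst-case error, up to constants, as a function of the sample size and the number of blocks. Unequal penalties can beat every whole-data regularized least squares estimator by a power of the sample size. The best rate requires a *least* number of blocks, whose order we find exactly. In the first model with noise, an explicit choice of penalties is minimax optimal simultaneously over the misspecified Sobolev classes, including those on which no common penalty is uniformly consistent.

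## 1 Introduction

The basic model for data that pair a curve $X$ with a number $Y$ is
$$Y=\int_{\mathcal T}\beta_0(x)X(x)\,dx+\epsilon. \tag{1.1}$$
Given a sample $S$ and a reproducing kernel Hilbert space $\mathcal H_K$, the slope can be estimated by regularized least squares (RLS) [19, 3]:
$$\hat\beta_{S,\lambda}=\operatorname*{argmin}_{\beta\in\mathcal H_K}\Big\{\frac1{|S|}\sum_{(X,Y)\in S}\Big(Y-\int_{\mathcal T}\beta X\Big)^2+\lambda\|\beta\|_K^2\Big\}. \tag{1.2}$$
To save time and memory, one splits $N$ independent observations into blocks $S_1,\dots,S_m$ of size $n=N/m$ and averages the local fits. Liu and Shi [14] showed that this average can predict at the minimax rate even when $\beta_0\notin\mathcal H_K$, and they also treated the noiseless model. In their work, as in the theory for kernel ridge regression [20, 13, 15], the blocks share one penalty, and $m$ must be small enough for the average to keep up with the whole-data estimator.

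Nothing in the algorithm forces a shared penalty. At the same cost one can compute
$$\bar\beta_{\boldsymbol\lambda}=\frac1m\sum_{j=1}^m\hat\beta_{S_j,\lambda_j},\qquad \boldsymbol\lambda=(\lambda_1,\dots,\lambda_m). \tag{1.3}$$
*Can (1.3) converge faster than the best whole-data estimator (1.2), and how many blocks does that take?*

It cannot where (1.2) is already minimax optimal. Under the usual source and eigenvalue conditions, this covers prediction [3, 14]. It also covers $L^2$ estimation when the kernel and covariance operators commute [8]. We therefore consider $L^2$ estimation of a misspecified slope when the operators do not commute. We work with two kernels that serve as examples in [14], the Sobolev kernel and the square-exponential kernel, in both possible roles.

Our main results are matching upper and lower bounds for the best error of (1.3). For example, take the square-exponential (Gaussian) reproducing kernel, curves of integrated Brownian type, noisy responses, and slopes in a ball of $H^2$. The best whole-data RLS estimator has root mean squared error of order $N^{-1/18}$. With unequal penalties the best order is $N^{-1/6}$, and it is attained exactly when $N^{1/8}\lesssim m\lesssim N^{11/12}$. Too few blocks are harmful, as are too many.

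Section 2 sets up the models and describes their eigenfunctions. Section 3 states the results, and Section 4 compares them with earlier work. The proofs are in Section 5 and the Appendix.

## 2 Preliminaries

Let $\mathcal T=[-1,1]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mathcal T)$, and $\|\cdot\|_p$ is the $\ell^p$ norm of a sequence. We write $H^a$ for the Sobolev space on $\mathcal T$ and $L_K$ for the integral operator of a kernel $K$.

Fix an integer $s\ge2$ and a number $\tau>0$. Let $G(x,y)=e^{-\tau(x-y)^2}$, and let $W$ be the reproducing kernel of $H^s$ under the smoothing-spline norm
$$\|\beta\|_W^2=\|\Pi\beta\|^2+\|\beta^{(s)}\|^2,$$
where $\Pi$ is the $L^2$ projection onto polynomials of degree less than $s$.

**Assumption 1.** The curve $X$ is a centered Gaussian process with covariance $C$. The noise is independent of $X$, with mean zero and variance $\sigma^2$. Either $(K,C)=(W,G)$, called **Model I**, or $(K,C)=(G,W)$, called **Model II**.

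This assumption is in force throughout. In Model II, $X^{(s)}$ is white noise, so $X$ is an $(s-1)$-fold integrated Brownian motion plus a random polynomial. Constants in $\lesssim$ and $\asymp$ may depend on $s,\tau,a$, and on $\sigma$ only where $\sigma$ is said to be fixed.

The operator $L_WL_G$ is compact, self-adjoint, positive and injective on $\mathcal H_W$. Let $(\psi_i)_{i\ge0}$ be an orthonormal eigenbasis, with eigenvalues $\mu_0\ge\mu_1\ge\cdots$. Put $\psi_i^*=L_G\psi_i/\mu_i$. Then $\langle\beta,\psi_i^*\rangle=\langle\beta,\psi_i\rangle_W$ for $\beta\in H^s$, so the two systems are biorthogonal in $L^2$.

Sequences are extended by zero to negative indices. Define
$$(\nabla v)_i=v_i-v_{i-2},\qquad |v|_{r,\alpha}^2=\sum_{t=0}^r\sum_{i\ge0}(i+1)^{2t-2\alpha}(\nabla^tv_i)^2 .$$
The following proposition, proved in the Appendix, is the analytic basis of the paper.

**Proposition 1.** *The eigenbasis can be chosen so that the following hold.*

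(a) *$\mu_{i+1}/\mu_i\asymp(i+1)^{-1}$, and $\nabla^t\log\mu_i=O(i^{1-t}\log i)$ for each $t\ge1$. In particular, $\log(1/\mu_i)=i\log i+O(i)$.*

(b) *If $\beta=\sum_iu_i\psi_i\in H^s$, then $\|\beta\|\asymp|u|_{s,2s}$. In particular, $\|\psi_i\|\asymp(i+1)^{-s}$.*

(c) *For each integer $\ell\ge0$, $\|\nabla^{s+\ell}\psi_j^*\|_{H^\ell}=O(j^{s+\ell})$, where $\nabla$ acts on the index $j$.*

(d) *For each $r$, $|\langle P,\psi_i\rangle|\le C_r(i+1)^{-r}\|P\|$ for every polynomial $P$ of degree at most $i/2$.*

## 3 Main Results

For deterministic penalties, define
$$\mathcal E_a(\boldsymbol\lambda)=\sup_{\|\beta_0\|_{H^a}\le1}\big(\mathbb E\|\bar\beta_{\boldsymbol\lambda}-\beta_0\|^2\big)^{1/2}.$$
Let $\mathcal E_a(N,m)$ be its infimum over $(0,\infty)^m$, and let $\mathcal E_a^=(N,m)$ be its infimum over $\lambda_1=\dots=\lambda_m$. Thus $\mathcal E_a(N,1)$ is the error of the best whole-data RLS estimator. Set
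$$\Lambda_a(k)=\begin{cases}k^{s-1/2-a},&a<s-1/2,\\ \sqrt{\log(ek)},&a=s-1/2,\\ 1,&a>s-1/2.\end{cases}$$

### 3.1 Sharp Rates for the Sobolev Kernel

**Theorem 1 (Model I).** *Let $0\le a\le s$, $0\le\sigma\le1$ and $m\le\sqrt N$. Put $A=\log(e^eN/\sigma^2)$ and $k_*=\min\{n,A/\log A\}$, with $k_*=n$ if $\sigma=0$. Then*
$$\mathcal E_a(N,m)\asymp\min_{1\le k\le k_*}k^{-a}\Big(1+\frac{\Lambda_a(k)}m\Big),\qquad \mathcal E_a^=(N,m)\asymp\min_{1\le k\le k_*}k^{-a}\Lambda_a(k).$$
*The lower bounds hold without the restriction on $m$.*

For $a\le s/2-1/4$, the error with a common penalty does not tend to zero. Unequal penalties remove this obstruction once there are enough blocks. Write $k_N=\log N/\log\log N$.

**Corollary 1 (least number of blocks).** *In Model I, let the noise be Gaussian with fixed $\sigma\in(0,1]$, and let $0<a\le s$. The minimax error over all estimators has order $k_N^{-a}$. For $m\le\sqrt N$, we have $\mathcal E_a(N,m)\asymp k_N^{-a}$ if and only if $m\gtrsim\Lambda_a(k_N)$.*

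**Corollary 2 (noiseless case).** *In Model I, let $\sigma=0$, $s=2$ and $1/2<a<5/4$. Then $\mathcal E_a(N,1)\asymp N^{-(2a-3/2)_+}$. With $m\asymp N^{(3-2a)/(5-2a)}$ blocks, the error has the strictly smaller order $\mathcal E_a(N,m)\asymp N^{-2a/(5-2a)}$.*

For $a=1$, splitting into $N^{1/3}$ blocks improves $N^{-1/2}$ to $N^{-2/3}$.

### 3.2 Sharp Rates for the Gaussian Kernel

**Theorem 2 (Model II).** *Let $a\ge0$ and fix $\sigma>0$. For every $m$,*
$$\mathcal E_a(N,m)\asymp\min_{1\le k\le n}\Big\{k^{-a}\Big(1+\frac{k^{s-1/2}}m\Big)+\frac{k^{2s}}{\sqrt N}\Big\},$$
$$\mathcal E_a^=(N,m)\asymp\min_{1\le k\le n}\Big\{k^{s-1/2-a}+\frac{k^{2s}}{\sqrt N}\Big\}.$$

Here the gain is a power of $N$ at every positive smoothness.

**Corollary 3.** *In Theorem 2, let $a>0$. Then $\mathcal E_a(N,1)\asymp N^{-(a-s+1/2)_+/(2a+2s+1)}$. The best order of $\mathcal E_a(N,m)$ is the strictly smaller $N^{-a/(2a+4s)}$. It is attained if and only if*
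$$N^{\frac{2s-1}{4a+8s}}\lesssim m\lesssim N^{1-\frac1{2a+4s}}.$$

### 3.3 An Explicit Choice of Penalties

The penalties that attain Theorems 1 and 2 depend on the law of $X$. With somewhat more blocks, a closed formula suffices. Let $F$ be the distribution function of the Beta$(s,s)$ law.

**Theorem 3.** *Fix $\sigma>0$, let $N$ be large, and take*
$$\lambda_j=\exp\big\{-\big(1+F^{-1}(j/m)\big)\,k\log k\big\},\qquad k^s\le m\le N/k^{s+1}.$$

1. *In Model I with $k=k_N/8$, we have $\mathcal E_a(\boldsymbol\lambda)\lesssim k_N^{-a}$ for every $a\in[0,s]$. Moreover, $\mathbb E\|\bar\beta_{\boldsymbol\lambda}-\beta_0\|^2\to0$ for every $\beta_0\in L^2$.*
2. *In Model II with $k=N^{1/(2a+4s)}$, we have $\mathcal E_a(\boldsymbol\lambda)\lesssim N^{-a/(2a+4s)}$.*

## 4 Discussions and Comparisons

### 4.1 Why Unequal Penalties Help

The eigenvalues fall so fast that the mean of one RLS estimator is nearly a partial sum of the eigenfunction expansion. By Proposition 1(b), the $L^2$ norm measures $s$-th *differences* of the coefficients. An abrupt truncation can therefore be expensive.

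Blocks with different penalties truncate at different places, and their average tapers the expansion. This is the classical idea behind Riesz and de la Vallée Poussin means. Each block has weight $1/m$, so the taper must end in a corner of size at least $1/m$. That corner produces the least number of blocks.

### 4.2 Comparisons with Relevant Results

The closest results on $L^2$ error are those of Balasubramanian, Müller and Sriperumbudur [1] and of Gupta, Sivananthan and Sriperumbudur [8]. The general bound in [1] allows misspecification but contains an unevaluated bias. The optimal rates in [8] assume either commuting operators or $\beta_0\in\mathcal H_K$. Theorems 1 and 2 give exact orders in two models where both assumptions fail.

In inverse problems, an oversmoothing penalty is known to be harmless under a link condition between the operator and the penalty [17, 10]. Our pairs of kernels do not satisfy such a condition. The exponent $s-1/2$ is the familiar loss of Legendre truncation in Sobolev norms, due to Canuto and Quarteroni [4]. Hou and Li [11] construct a different instability of the ridge bias, for Sobolev-equivalent kernels and Hölder targets.

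For distributed regression, [20, 13, 15, 14] give upper limits on $m$. Dobriban and Sheng [6] optimize local penalties and weights in a random-effects model, where the whole-data estimator remains at least as good. Mücke et al. [16] show that splitting can improve on an unregularized interpolator, whereas our comparison is with the best penalty. Signed combinations of Tikhonov solutions have long been used to overcome saturation [7]. Here the weights are positive and equal, and the target is rougher than the kernel.

### 4.3 Scope

The theorems concern two specific pairs of kernels, Gaussian curves, equal weights and deterministic penalties. The gain comes from mixing penalties; splitting makes the mixing free of extra cost. We make no claim about the prediction risk of these penalties. In Model II the best rate of (1.3) is still slower than the rate $N^{-a/(2a+2s+1)}$ associated with covariance eigenvalues of order $i^{-2s}$ [5], so optimality there is within the family (1.3).

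## 5 Convergence Analysis

### 5.1 The Bias of a Spectral Filter

For a rapidly decreasing sequence $g$, put
$$\mathcal M_g\beta=\sum_ig_i\langle\beta,\psi_i^*\rangle\psi_i,\qquad \mathcal M_{1-g}=I-\mathcal M_g.$$
Let $\mathscr B(\rho)$ be the norm, from $H^a$ to $L^2$, of $\mathcal M_\rho$ in Model I and of its $L^2$ adjoint $\mathcal M_\rho^*$ in Model II. Set $\omega_i=(i+1)^{-a}\Lambda(i+1)$, where $\Lambda=\Lambda_a$ in Model I and $\Lambda=\Lambda_0$ in Model II. Let $q=s+\lceil a\rceil$. In Model I we always assume $a\le s$.

**Lemma 1.** *In both models, for all sufficiently large $k$ and $j$:*

(i) *$\mathscr B(\rho)\lesssim\sum_i\omega_i|\rho_i|$ for rapidly decreasing $\rho$.*

(ii) *If $0\le\rho\le1$, $\rho_i=0$ for $i<k/2$, and $\rho_i=1$ for $i>3k$, then $\mathscr B(\rho)\lesssim k^{-a}+\omega_k\|\nabla^s\rho\|_2$.*

(iii) *$\mathscr B(\rho)\gtrsim j^{-a}|\rho_j|+\omega_j|\nabla^q\rho_j|$.*

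*Proof.* We use the Gagliardo–Nirenberg inequalities
$$\|v\|_\infty\lesssim\|v\|_2^{1-\frac1{2s}}\|\nabla^sv\|_2^{\frac1{2s}},\qquad \|\nabla^tv\|_{2s/t}\lesssim\|v\|_\infty^{1-\frac ts}\|\nabla^sv\|_2^{\frac ts}\quad(0<t<s). \tag{5.1}$$
To obtain them, apply the versions on $\mathbb R$, for each parity, to the cardinal spline of degree $s$ with B-spline coefficients $v$. Its $t$-th derivative has $L^p$ norm equivalent to $\|\nabla^tv\|_p$.

Call $\beta$ a *$t$-atom* if $\|\beta\|\le1$ and $\|\beta\|_W\le t^s$. For $0<a<s$, real interpolation [2] shows that $\|\beta\|_{H^a}$ is equivalent to the infimum of $\|c\|_2$ over representations
$$\beta=\sum_{t=1,2,4,\dots}c_t\,t^{-a}\beta_t,\qquad \beta_t\text{ a $t$-atom}.$$

*Model I.* Fix a smooth $\chi$ equal to $1$ on $[1/2,3]$ and supported in $[1/4,4]$. For $\beta=\sum u_i\psi_i$, put $v_i=\chi(i/k)u_i$. Proposition 1(b) gives
$$\|v\|_2\lesssim\min\{\|\beta\|_W,k^{2s}\|\beta\|\},\qquad \|\nabla^sv\|_2\lesssim k^s\|\beta\|.$$
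For a $t$-atom, (5.1) then yields $\|v\|_\infty\lesssim\min\{t^s,k^{1/2}t^{s-1/2},k^{2s-1/2}\}$. Summing over dyadic $t$ by Cauchy–Schwarz,
$$\|v\|_\infty\lesssim\Big(k\sum_{k\le t\le k^2}t^{2s-1-2a}\Big)^{1/2}\|\beta\|_{H^a}\asymp k^s\omega_k\|\beta\|_{H^a}. \tag{5.2}$$
For $a=0$ and $a=s$, (5.2) follows directly from the preceding bounds. Since $\|\psi_k\|\asymp k^{-s}$, this proves (i).

For (ii), consider a multiplier $c$ that vanishes below $k/4$ and satisfies $|\nabla^tc_i|\lesssim i^{-t}$ for $t\le s$. Then $|cu|_{s,2s}\lesssim\min\{\|\beta\|,k^{-s}\|\beta\|_W\}$. By interpolation, $|cu|_{s,2s}\lesssim k^{-a}\|\beta\|_{H^a}$. This applies to $c=\chi(\cdot/k)$ and to $c=\rho\,(1-\chi(\cdot/k))$. For the remaining part $\rho v$, Hardy's inequality, the Leibniz rule, Hölder's inequality and (5.1) give
$$|\rho v|_{s,2s}\lesssim k^{-s}\|\nabla^s(\rho v)\|_2\lesssim k^{-s}\|\nabla^sv\|_2+k^{-s}\|v\|_\infty\|\nabla^s\rho\|_2 .$$
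The first term is $\lesssim|v|_{s,2s}$, and (5.2) bounds the second. This proves (ii).

For (iii), testing on $\psi_j$ gives the first term, because $\|\psi_j\|_{H^a}\lesssim j^{a-s}$. For the second, take a smooth $\chi_0$ equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. For dyadic $t\in[4qj,j^2/2]$, the function
$$\beta_t=j^{1/2}t^{s-1/2}\sum_i\chi_0\big((i-j)j/t\big)\psi_i$$
is a bounded multiple of a $t$-atom, by Proposition 1(b). Combine these with $c_t\propto t^{s-1/2-a}$. If $a=0$ or $a=s$, use only the largest or smallest $t$, respectively. We obtain a function of bounded $H^a$ norm whose coefficients $u_i$ are constant on $[j-2q,j]$, with value of order $j^s\omega_j$. Hence
$$\mathscr B(\rho)\gtrsim j^{-s}|\nabla^q(\rho u)_j|\asymp\omega_j|\nabla^q\rho_j|.$$
For $a=0$, this construction and (5.2) also show that
$$\|\psi_i^*\|\asymp(i+1)^{2s-1/2}. \tag{5.3}$$

*Model II.* Let $\|\beta\|_{H^a}\le1$. By Jackson's theorem, there is a polynomial $P$ of degree at most $k/4$ with $\|\beta-P\|\lesssim k^{-a}$. Proposition 1(b,d) gives $|\langle\beta,\psi_k\rangle|\lesssim k^{-s-a}$. Together with (5.3), this proves (i).

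For (ii), Proposition 1(d) makes $\|\mathcal M_\rho^*P\|$ smaller than any power of $k$. Model I with $a=0$ gives
$$\|\mathcal M_\rho^*(\beta-P)\|\lesssim k^{-a}\big(1+k^{s-1/2}\|\nabla^s\rho\|_2\big).$$

For (iii), take $\beta=\nabla^q\psi_j^*$. Proposition 1(c) and interpolation give $\|\beta\|_{H^a}\lesssim j^{s+a}$. Pairing $\mathcal M_\rho^*\beta$ with $\psi_j$, of norm $O(j^{-s})$, gives $\rho_j$. Pairing it with $\sum_i\chi(i/j)\psi_i$, of norm $O(j^{1/2-2s})$, gives $\nabla^q\rho_j$. ∎

### 5.2 The Local Estimators

Put $\phi_i=\psi_i$ in Model I and $\phi_i=\sqrt{\mu_i}\,\psi_i^*$ in Model II. In both cases $(\phi_i)$ is an orthonormal basis of $\mathcal H_K$, and $Z=(\langle X,\phi_i\rangle)_i$ is Gaussian with covariance $T=\operatorname{diag}(\mu_i)$. On one block, write
$$\hat T=\frac1n\sum_{l=1}^nZ_lZ_l^\top,\qquad B=(\hat T+\lambda)^{-1},\qquad R=B\hat T=I-\lambda B.$$
If $\beta_0=\sum u_i\phi_i$, the local estimator has coefficient vector
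$$Ru+\frac1nB\sum_lZ_l\epsilon_l. \tag{5.4}$$
We may compute with $\beta_0\in\mathcal H_K$. Indeed, this space is dense in $H^a$, and the estimator is mean-square continuous in $\beta_0\in L^2$.

The law of $Z$ is invariant under sign changes of its coordinates. Hence $\mathbb ER$ and $\mathbb E[B\hat TB]$ are diagonal. Write $\mathbb ER=\operatorname{diag}(g_i^\lambda)$. Each $g_i^\lambda$ is continuous in $\lambda$, and
$$0\le g_i^\lambda\le\min\{1,\mu_i/\lambda\}. \tag{5.5}$$
Let $g=m^{-1}\sum_jg^{\lambda_j}$ and $\mathscr V(\lambda)=\mathbb E\|\hat\beta_{S_1,\lambda}-\mathbb E\hat\beta_{S_1,\lambda}\|^2$. The worst-case bias of (1.3) is $\mathscr B(1-g)$, and its variance is $m^{-2}\sum_j\mathscr V(\lambda_j)$. Define the cutoff
$$\kappa=\kappa(\lambda)=\min\{n,\#\{i:\mu_i\ge\lambda\}\}.$$

**Lemma 2.** *For all $n$ and $\lambda>0$,*
$$g_i^\lambda\lesssim\frac{\mu_i}{\mu_{\kappa+2}}\quad(i\ge\kappa+2),\qquad 1-g_i^\lambda\lesssim\frac{\mu_{\kappa-2}}{\mu_i}\quad(i\le\kappa-3),$$
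$$\mathscr V(\lambda)\ge\frac{\sigma^2}n\sum_i\frac{(g_i^\lambda)^2\|\phi_i\|^2}{\mu_i}.$$

*Proof.* Let $\xi_i\in\mathbb R^n$ collect the standardized $i$-th coordinates of $Z_1,\dots,Z_n$, and let $\mathbf e_i$ be the $i$-th unit vector. Recall that the inverse of a standard $d$-dimensional Wishart matrix with $\nu>d+1$ degrees of freedom has mean $I/(\nu-d-1)$.

If $\kappa<n$, the first bound follows from (5.5). If $\kappa=n$ and $i\ge n+2$, then
$$R_{ii}=\mu_i\xi_i^\top\Big(n\lambda+\sum_l\mu_l\xi_l\xi_l^\top\Big)^{-1}\xi_i\le\frac{\mu_i}{\mu_{n+1}}\xi_i^\top\Big(\sum_{l=0}^{n+1}\xi_l\xi_l^\top\Big)^{-1}\xi_i .$$
The right side has mean $n\mu_i/\mu_{n+1}\lesssim\mu_i/\mu_{n+2}$.

For the second bound, use
$$\lambda B_{ii}=\min_{c\in\mathbb R^n}\Big\{\Big\|\mathbf e_i-\sum_lc_lZ_l\Big\|_2^2+n\lambda\|c\|_2^2\Big\}.$$
Choose the shortest $c$ that matches the first $\kappa-2$ coordinates of $\mathbf e_i$. It is independent of the other coordinates, and $\mathbb E\|c\|_2^2=\mu_i^{-1}/(n-\kappa+1)$. Therefore
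$$1-g_i^\lambda\le\frac{n\lambda+\sum_{l\ge\kappa-2}\mu_l}{(n-\kappa+1)\mu_i}\lesssim\frac{\kappa\mu_{\kappa-1}+\mu_{\kappa-2}}{\mu_i}\lesssim\frac{\mu_{\kappa-2}}{\mu_i}.$$

Finally, the two terms in (5.4) are uncorrelated, and the noise term contributes
$$\frac{\sigma^2}n\sum_i\mathbb E(B\hat TB)_{ii}\,\|\phi_i\|^2 \tag{5.6}$$
to $\mathscr V(\lambda)$. Since $g_i^\lambda=\mathbb E[(\hat T^{1/2}B\mathbf e_i)^\top\hat T^{1/2}\mathbf e_i]$, Cauchy–Schwarz gives $(g_i^\lambda)^2\le\mu_i\,\mathbb E(B\hat TB)_{ii}$. ∎

**Lemma 3.** *Let $n$ be large and $1\le\kappa\le n/2$. Then*
$$1-g_i^\lambda\lesssim\frac\lambda{\mu_i},\qquad\Big|g_i^\lambda-\frac{\mu_i}{\mu_i+\lambda}\Big|\lesssim\frac\kappa n. \tag{5.7}$$
*If $\|\beta_0\|_{H^a}\le1$, then $n\mathscr V(\lambda)\lesssim\omega_\kappa^2+\sigma^2/\lambda$ in Model I, and $n\mathscr V(\lambda)\lesssim(1+\sigma^2)\kappa^{4s}$ in Model II.*

*Proof.* Let $p=\lfloor n/2\rfloor$. Let $\vartheta$ be the smallest eigenvalue of $(\xi_i^\top\xi_j/n)_{i,j<p}$, and put $\Delta=\sum_{i\ge p}\hat T_{ii}$. Splitting a vector $v$ at index $p$ gives
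$$v^\top Tv\le2\vartheta^{-1}\big(v^\top\hat Tv+\Delta\|v\|_2^2\big)+\lambda\|v\|_2^2.$$
Thus $T+\lambda\preceq\Omega(\hat T+\lambda)$ with $\Omega=2+2\vartheta^{-1}(1+\Delta/\lambda)$. The moments of $\Delta/\lambda$ are bounded. By [9, Proposition 10.4], $\mathbb P(\vartheta^{-1/2}\ge2et)\le t^{-n/2}$ for $t\ge1$. Hence $\mathbb E\Omega^4\lesssim1$.

The first bound in (5.7) follows from $\lambda B_{ii}\le\Omega\lambda/\mu_i$. For the second, put $E=\hat T-T$ and $B_0=(T+\lambda)^{-1}$. The second-order identity $B=B_0-B_0EB_0+B_0EBEB_0$, used in [13, 14], bounds the difference by
$$\frac{\lambda}{(\mu_i+\lambda)^2}\sum_l\frac{\mathbb E[\Omega E_{li}^2]}{\mu_l+\lambda}\lesssim\frac1n\sum_l\frac{\mu_l}{\mu_l+\lambda}\lesssim\frac\kappa n.$$

Next set
$$\zeta_i^2=\lambda\|T^{1/2}B\mathbf e_i\|_2^2+\lambda\|\hat T^{1/2}B\mathbf e_i\|_2^2,\qquad r_i=\min\{\mu_i/\lambda,\lambda/\mu_i\}^{1/2}\lesssim2^{-|i-\kappa|}.$$
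We have $\zeta_i^2\le2\Omega\lambda B_{ii}\le2\Omega^2\lambda/\mu_i$. Using $\lambda B\mathbf e_i=\mathbf e_i-B\hat T\mathbf e_i$, we also have $\zeta_i^2\le(2\mu_i+3\Omega\hat T_{ii})/\lambda$. Therefore $\mathbb E\zeta_i^4\lesssim r_i^4$.

The gradient of $R_{ij}$ with respect to $Z_l$ is $\frac\lambda n\{(Z_l^\top B\mathbf e_j)B\mathbf e_i+(Z_l^\top B\mathbf e_i)B\mathbf e_j\}$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}R_{ij}\le\frac2n\mathbb E[\zeta_i^2\zeta_j^2]\lesssim\frac{r_i^2r_j^2}n.$$
By Minkowski's inequality and (5.6),
$$n\mathscr V(\lambda)\lesssim\Big(\sum_ir_i\|\phi_i\|\Big)^2\Big(\sum_jr_j|u_j|\Big)^2+\frac{\sigma^2}\lambda\sum_ir_i^2\|\phi_i\|^2.$$
In Model I, (5.2) shows that the three sums are $O(\kappa^{-s})$, $O(\kappa^s\omega_\kappa)$ and $O(1)$. In Model II, $|u_j|\le\mu_j^{-1/2}\|\psi_j\|\|\beta_0\|$. By (5.3), the three sums are then $O(\lambda^{1/2}\kappa^{2s+1/2})$, $O(\lambda^{-1/2}\kappa^{1-s})$ and $O(\lambda\kappa^{4s})$. Since $s\ge2$, both claims follow. ∎

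### 5.3 Upper Bounds

**Proof of the upper bounds in Theorems 1 and 2.** Letting all penalties tend to infinity gives an error $O(1)$. The expressions to be minimized change by bounded factors when $k$ does. It therefore suffices to treat large integers $k\le n/8$. In Model I we may also assume $k\le ck_*$ for a small constant $c$.

Take first the common penalty $\lambda=\mu_k$. By (5.5) and (5.7), $1-g_i=\mathbf 1_{i>k}+O(2^{-|i-k|})$. Lemma 1 gives $\mathscr B(1-g)\lesssim\omega_k$. This is the bias bound needed for equal penalties, and also for $m<8$.

For $m\ge8$, put $h=\min\{k,\lfloor m/8\rfloor\}$ and define
$$\Phi(x)=(m-8h)F(x/h)+8\min\{x_+,h\},\qquad \rho_{k+j}=\frac{\Phi(j)+\Phi(j+1)}{2m}.$$
Either $m-8h<8$ or $h=k$. The function $F$ has a bounded $s$-th weak derivative, and the second term of $\Phi$ is linear apart from two corners. Since $s\ge2$,
$$\|\nabla^s\rho\|_2\lesssim m^{-1}+k^{1/2-s}. \tag{5.8}$$

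We choose the penalties so that $1-g=\rho$ exactly on $J=\{k,\dots,k+h-1\}$. Divide the blocks into groups indexed by $l\in J$, with sizes
$$m_{k+j}=\lfloor\Phi(j+1)\rfloor-\lfloor\Phi(j)\rfloor\ge8.$$
Consecutive increments of $F$ on the grid $j/h$ are comparable. Hence adjacent group sizes differ by at most a factor $\gamma=\gamma(s)$.

Give group $l$ a penalty $\lambda^{(l)}\in[\mu_lk^{-1/2},\mu_lk^{1/2}]$. By (5.5), (5.7) and Proposition 1(a),
$$\big|g_i^{\lambda^{(l)}}-\mathbf 1_{i<l}\big|\lesssim k^{-1/2}(2\gamma)^{-|i-l|}\qquad(i\ne l). \tag{5.9}$$
For $i\in J$, uniformly over these choices,
$$m(1-g_i)=\sum_{l<i}m_l+m_i\big(1-g_i^{\lambda^{(i)}}+O(k^{-1/2})\big).$$
The target $m\rho_i$ is within $1$ of $\sum_{l<i}m_l+m_i/2$. At the two endpoints for $\lambda^{(i)}$, the value $1-g_i^{\lambda^{(i)}}$ is $O(k^{-1/2})$ and $1-O(k^{-1/2})$, respectively. Thus $1-g_i-\rho_i$ has opposite signs on the two corresponding faces of the box of penalties. By the Poincaré–Miranda theorem, these $h$ continuous functions have a common zero.

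The first and last groups have size $O(1+mk^{-s})$. Outside $J$, (5.9) therefore gives
$$|1-g_i-\rho_i|\lesssim(m^{-1}+k^{-s})\,2^{-\operatorname{dist}(i,J)}.$$
Lemma 1(i,ii), (5.8) and $\Lambda(k)\lesssim k^{s-1/2}$ now yield
$$\mathscr B(1-g)\lesssim k^{-a}+\omega_k/m.$$

All penalties used above exceed $\mu_{2k}$ and have cutoff of order $k$. By Lemma 3, the standard deviation of the average in Model II is $O(k^{2s}/\sqrt N)$. In Model I it is
$$O\big(\omega_kN^{-1/2}+\sigma(N\mu_{2k})^{-1/2}\big).$$
The first term is at most $\omega_k/m$, because $m\le\sqrt N$. If $\sigma>0$ and $c$ is small, then $\mu_{2k}\ge e^{-A/2}$. The second term is then $O(e^{-A/4})=O(k^{-s})$. ∎

**Proof of Theorem 3.** By Proposition 1(a), all cutoffs lie between $(1-o(1))k$ and $(2+o(1))k$. Put $x_i=\log(1/\mu_i)/(k\log k)$, and let $\xi$ be a standard logistic random variable. Then
$$\frac{\lambda_j}{\mu_i+\lambda_j}=\mathbb P\Big\{F^{-1}(j/m)\le x_i-1-\frac{\xi}{k\log k}\Big\}.$$
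Averaging over $j$ and using (5.7) gives
$$1-g_i=\Psi(x_i)+O(m^{-1}+k/n)=\Psi(x_i)+O(k^{-s}),$$
where $\Psi(x)=\mathbb EF(x-1-\xi/(k\log k))$. The first $s$ derivatives of $\Psi$ are bounded uniformly in $k$.

For $i\asymp k$, Proposition 1(a) gives $\nabla^tx_i=O(k^{-t})$. Apply the chain rule to $\Psi$ composed with the polynomial that interpolates $x_{i-2s},x_{i-2s+2},\dots,x_i$. This gives $\nabla^s(1-g)_i=O(k^{-s})$.

By (5.5) and (5.7), $1-g_i\lesssim e^{-k}$ for $i<k/2$, and $g_i\lesssim e^{-i}$ for $i>3k$. Replace $1-g$ by $0$ and $1$ on these two ranges. Lemma 1(ii) applies to the modified sequence, and Lemma 1(i) to the difference. We obtain $\mathscr B(1-g)\lesssim k^{-a}$.

In Model II, Lemma 3 bounds the variance by $O(k^{4s}/N)$, which proves part 2. In Model I we have $\lambda_j\ge N^{-1/4}$, so the variance is $O(N^{-3/4})$. The bias operators are uniformly bounded on $L^2$, by the case $a=0$. They tend to zero on the dense subspace $H^s$, and hence on every $\beta_0\in L^2$. ∎

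### 5.4 Lower Bounds

**Proof of the lower bounds in Theorems 1 and 2.** Fix any penalties, and write $\mathcal E=\mathcal E_a(\boldsymbol\lambda)$ and $\rho=1-g$. Let $\kappa_-$, $\kappa_0$ and $\kappa_+$ be the smallest, a median and the largest cutoff.

By Lemma 2, $\rho_{\kappa_0+c_1}\ge1/4$ for a large constant $c_1$. Lemma 1(iii) gives
$$\mathcal E\gtrsim(\kappa_0+1)^{-a}. \tag{5.10}$$
The claimed bounds are $O(1)$, so we may assume that $\kappa_0$ is large. We next show that
$$\mathcal E\gtrsim\omega_{\kappa_+}/m. \tag{5.11}$$
If $m>\kappa_+^s$, this follows from (5.10). Otherwise Lemma 2 gives
$$mg_{\kappa_+-3}\ge\tfrac12,\qquad mg_i\lesssim\kappa_+^{-1}\quad(i\ge\kappa_++s+3).$$
For fixed $l$, the value $g_i$ is a fixed linear combination of $g_{i+2t}$, $l\le t<l+q$, and of $\nabla^qg_{i+2t}$, $q\le t<l+q$. Take $i=\kappa_+-3$ and $l=s+3$. It follows that $|\nabla^qg_j|\gtrsim1/m$ for some $j=\kappa_++O(1)$. Lemma 1(iii) proves (5.11).

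With equal penalties, $g$ is the filter of a single block and all cutoffs coincide. The same argument then gives (5.11) without the factor $1/m$.

*Model I.* If $\kappa_+\le c_2k_*$ for a large constant $c_2$, then (5.10) and (5.11) finish the proof. Otherwise $\sigma>0$ and $\kappa_+>c_2A/\log A$, because $\kappa_+\le n$. With $i=\kappa_+-3$, Lemma 2 and Proposition 1(a) give
$$\mathcal E^2\gtrsim\frac{\sigma^2i^{-2s}}{m^2n\mu_i}\gtrsim\frac{e^{-2A}i^{-2s}}{\mu_i}\gtrsim1.$$

*Model II.* At least half of the blocks satisfy $g_i^{\lambda_j}\ge1/2$ for all $i\le\kappa_0-3$. Lemma 2 and (5.3) give $\mathcal E^2\gtrsim\kappa_0^{4s}/N$. This completes the case of equal penalties.

In general, it remains to show that $\mathcal E\gtrsim\omega_{\kappa_0}/m$. This follows from (5.11) if $a\le s-1/2$, and from (5.10) if $m>\kappa_0^s$. In the remaining case, put $\eta=(a-s+1/2)/a>0$, so that $\omega_{\kappa_0}\asymp\kappa_0^{-a\eta}$.

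If $\kappa_-\le\kappa_0^\eta$, use $\rho_{\kappa_-+c_1}\ge1/(2m)$ and the first term in Lemma 1(iii). If $\kappa_->\kappa_0^\eta$, then $m\le\kappa_-^{s/\eta}$. For a constant $c_3$, Lemma 2 gives
$$m\rho_{\kappa_-+3}\ge\tfrac12,\qquad m\rho_i\lesssim\kappa_-^{-1}\quad(i\le\kappa_--c_3).$$
The difference argument, run in the opposite direction, gives $\mathcal E\gtrsim\omega_{\kappa_-}/m\ge\omega_{\kappa_0}/m$. ∎

**Proof of the corollaries.** For the minimax lower bound in Corollary 1, take $\beta_0=\pm c\,i^{s-a}\psi_i$, with $i=\lceil2k_N\rceil$ and $c$ small. These slopes lie in the unit ball of $H^a$, and their distance has order $k_N^{-a}$. The Kullback–Leibler divergence between the two sample laws is $O(Ni^{2s}\mu_i)\to0$, so Le Cam's two-point bound applies. The minimum in Theorem 1 has order $k_N^{-a}$ exactly when some $k\asymp k_N$ satisfies $\Lambda_a(k)\lesssim m$.

Corollary 2 follows by substituting $m=1$ and $m\asymp n^{3/2-a}$ in Theorem 1.

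For Corollary 3, the case $m=1$ follows by balancing $k^{s-1/2-a}$ with $k^{2s}/\sqrt N$, or by taking $k=1$ if $a\le s-1/2$. The sum $k^{-a}+k^{2s}/\sqrt N$ has its least order only for $k\asymp N^{1/(2a+4s)}$. That order is attained exactly when $k^{s-1/2}\lesssim m\lesssim N/k$. ∎

## Appendix

We prove Proposition 1. The plan is to establish (b) for an explicit polynomial basis, and then to show that the change to the eigenbasis preserves all the norms $|\cdot|_{r,\alpha}$. Both kernels are invariant under reflection, so even and odd indices never interact.

Call a sequence $c$ *classical of order $\gamma$* if $i^{-\gamma}c_i$ has a complete asymptotic expansion in powers of $1/i$. Then $\nabla^tc_i=O(i^{\gamma-t})$. If $c$ is positive with nonzero leading coefficient, the Leibniz rule and Hardy's inequality give, respectively,
$$|cv|_{r,\alpha+\gamma}\asymp|v|_{r,\alpha},\qquad |\nabla v|_{r-1,\alpha-1}\asymp|v|_{r,\alpha}\quad(\alpha>1/2). \tag{A.1}$$

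Let $\mathfrak s$ be the Fréchet space of rapidly decreasing sequences on $\mathbb Z$. Consider vectors $x^{(i)}$, each supported on the parity class of $i$. They have an *expansion to order $r$* if the recentered sequences $(x^{(i)}_{i+2l})_{l\in\mathbb Z}$ belong to $\mathfrak s$ and equal $\sum_{t<r}x_ti^{-t}+O(i^{-r})$ in $\mathfrak s$.

A matrix is *regular* if its columns have expansions to every order. Its *symbol* is $\sum_lx_0(l)\zeta^l$ for $|\zeta|=1$, where $x_0$ is the leading term.

**Lemma 4.**

(i) *Regular matrices preserve expansions to order $r$. Products and transposes of regular matrices are regular, and symbols multiply.*

(ii) *Regular matrices are bounded for every norm $|\cdot|_{r,\alpha}$.*

(iii) *A regular matrix is invertible on $\ell^2$ if it is injective and its symbol is the exponential of a continuous function.*

(iv) *Let $M\succeq cI$ be regular and symmetric, with $c>0$. The inverses of its compressions to $\{j<i\}$ and to $\{j>i\}$ preserve expansions to order $r$ of vectors supported there.*

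*Proof.* (i) For $|l|\le i/4$, re-expand $(i+2l)^{-t}$ in powers of $1/i$. The coefficients and remainder constants grow polynomially in $l$, which rapid decay absorbs. Terms with $|l|>i/4$ are smaller than every power of $1/i$. Apply this to the entries of the product or the transpose.

(ii) Write the matrix as a sum over $l$ of a diagonal multiplier followed by a shift by $2l$. The $t$-th differences of that multiplier are $O((i+1)^{-t})$, with constants rapidly decreasing in $l$. The norm of the shift grows only polynomially in $l$.

(iii) On each parity class, the matrix is a Toeplitz matrix plus a compact one. Its symbol has no zeros and has winding number zero, so it is Fredholm of index zero.

(iv) Let $M'$ be any compression, and put $\mathsf J=\operatorname{diag}(j)$. All iterated commutators of $\mathsf J$ with $M'$ are bounded, uniformly over compressions. The identity $[\mathsf J,M'^{-1}]=-M'^{-1}[\mathsf J,M']M'^{-1}$ gives the same for $M'^{-1}$. The inverses therefore decay rapidly off the diagonal, uniformly; this is a form of Jaffard's lemma [12].

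The same holds for the limiting Toeplitz compression, which is also bounded below by $c$. Use its inverse to solve order by order up to a residual $O(i^{-r})$ in $\mathfrak s$. Then apply the uniform bound to the residual. ∎

**Proof of Proposition 1.**

*Step 1: a polynomial basis.* Let $p_i$ be the orthonormal Legendre polynomials, and put $z_i=i(i+1)$. Recall that
$$p_i^{(r)}(1)=\frac{\sqrt{i+1/2}}{2^rr!}\prod_{t<r}(z_i-z_t).$$
For $i\ge s$, put $b_i=\sqrt{i+1/2}\prod_{t<s}(z_i-z_t)$ and $\delta_i^{[r]}=z_{i+2r}-z_i$. Define
$$h_i^{[0]}=p_i/b_i,\qquad h_i^{[r]}=\big(h_i^{[r-1]}-h_{i+2}^{[r-1]}\big)/\delta_i^{[r]}.$$
Up to sign, these are divided differences in the variable $z_i$. Since $p_i^{(s+t)}(1)/b_i$ is a polynomial of degree $t$ in $z_i$, the function $h_i^{[s]}$ satisfies the natural boundary conditions
$$f^{(s+t)}(\pm1)=0,\qquad0\le t<s. \tag{A.2}$$
Short Legendre combinations of this kind are standard in spectral methods [18].

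Integration by parts gives $\langle\beta,h_i^{[s]}\rangle_W=(-1)^s\langle\beta,(h_i^{[s]})^{(2s)}\rangle$, and the last polynomial has exact degree $i$. Also, $h_i^{[s]}$ is $L^2$-orthogonal to polynomials of degree below $i$. Put $\nu_i=\|h_i^{[s]}\|_W$. It follows that
$$e_i=p_i\ \ (i<s),\qquad e_i=h_i^{[s]}/\nu_i\ \ (i\ge s)$$
is an orthonormal system in $\mathcal H_W$. It is complete, because a function orthogonal to it has all its moments equal to zero.

The coefficient of $p_{i+2r}$ in $h_i^{[s]}$ is classical and asymptotic to $(-1)^r\binom sr/(s!(4i)^sb_i)$. The number $\nu_i^2$ is the absolute product of the first and last coefficients, multiplied by
$$\langle p_{i+2s}^{(2s)},p_i\rangle=\prod_{l=i}^{i+2s-1}\sqrt{(2l+1)(2l+3)}.$$
Thus $\nu$ is classical of order $-2s-1/2$, with $\nu_i\sim1/(2^ss!\,b_i)$.

If $\beta=\sum u_ie_i$ has Legendre coefficients $\tilde\beta$, then $\tilde\beta_i=u_i$ for $i<s$. For the parts supported on $i\ge s$, summation by parts gives
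$$b\tilde\beta=\nabla\frac1{\delta^{[1]}}\nabla\frac1{\delta^{[2]}}\cdots\nabla\frac1{\delta^{[s]}}\,\frac u\nu. \tag{A.3}$$
Repeated use of (A.1) yields, for each integer $\ell\ge0$,
$$|\tilde\beta|_{\ell,2\ell}\asymp|u|_{s+\ell,\,2s+2\ell}. \tag{A.4}$$

*Step 2: a weighted basis.* Let $w(x)=e^{-\tau x^2}$. For large $i$, we seek
$$f_i=\frac1{\nu_iw}\Big(h_i^{[s]}+\sum_{r<s}\theta_{i,r}h_i^{[r]}\Big)$$
satisfying (A.2). The quantity $(p_l/w)^{(s+t)}(1)/b_l$ is a rational function of $z_l$, asymptotic to $c_tz_l^t$ with $c_t\ne0$. Its $r$-th divided difference at $z_i,z_{i+2},\dots,z_{i+2r}$ is $c_tz_i^{t-r}(\binom tr+o(1))$. The conditions therefore read
$$\sum_{r<s}(-1)^r\Big(\binom tr+o(1)\Big)z_i^{s-r}\theta_{i,r}=o(1),\qquad0\le t<s.$$
The limiting matrix is triangular and invertible. The solution is rational in $i$, with $\theta_{i,r}=o(z_i^{r-s})$. Consequently
$$(2i)^swf_i=\sum_{r=0}^sc_{i,r}\,p_{i+2r},$$
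where $c_{i,r}$ is classical with limit $(-1)^r\binom sr$. For each of the remaining finitely many $i$, let $wf_i$ be $p_i$ plus a combination of $s$ consecutive Legendre polynomials of the same parity and large degree. The same linear system allows us to impose (A.2).

We claim that $V=(\langle f_i,e_j\rangle_W)_{j,i}$ is regular and invertible. First, multiplication by $1/w$ is regular in the Legendre basis. The entries of multiplication by $x^{2t}$ are bounded by $1$ and vanish more than $2t$ places from the diagonal. For $i\ge16t$, those in column $i$ are sums of at most $4^t$ products of recurrence coefficients $j/\sqrt{4j^2-1}$ with $|j-i|\le2t$. These coefficients are analytic in $1/i$ and bounded by $1$ on the disc of radius $1/(8t)$. Cauchy's estimates, summed against $\tau^t/t!$, prove regularity. The symbol is
$$v(\zeta)=\exp\{\tau(\zeta+2+\zeta^{-1})/4\}.$$

The Legendre coefficients of $(2i)^sf_i$ thus form a regular matrix with symbol $v(\zeta)(1-\zeta)^s$. We recover column $i$ of $V$ by inverting (A.3), which takes $s$ partial summations. Condition (A.2) says that $b\tilde f_i$ annihilates polynomials in $z$ of degree below $s$. By summation by parts, each of the $s$ sequences being summed therefore has total sum zero.

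Partial summation is continuous on the closed zero-sum subspace of $\mathfrak s$, so it preserves expansions. It divides the symbol by $1-\zeta$. Since $\nu_ib_i\prod_r\delta_i^{[r]}\sim(2i)^s$, the matrix $V$ is regular with symbol $v$.

If $\sum y_if_i=0$, testing against $w,xw,x^2w,\dots$ in turn gives $y=0$. Lemma 4(iii) shows that $V$ is invertible.

*Step 3: the Gaussian kernel in this basis.* We have
$$G(x,y)=\sum_j\alpha_j^2\,x^jw(x)\,y^jw(y),\qquad\alpha_j^2=(2\tau)^j/j!,$$
and
$$\langle x^{i+2l},p_i\rangle=\sqrt{i+1/2}\,\frac{2\,(i+2l)!}{2^l\,l!\,(2i+2l+1)!!}.$$
Put $d_i^0=\alpha_i\langle x^i,p_i\rangle$ and $Q_{ji}^0=\alpha_j\langle x^j,p_i\rangle/d_i^0$. Then $Q^0$ is lower triangular, and
$$\Big(\frac{d_{i+1}^0}{d_i^0}\Big)^2=\frac{2\tau(i+1)}{(2i+1)(2i+3)},\qquad Q^0_{i+2l,i}=\frac{\tau^l}{l!}\prod_{t=1}^l\frac{\sqrt{(i+2t-1)(i+2t)}}{2i+2t+1}.$$
The Cauchy estimate of Step 2 shows that $Q^0$ is regular, with symbol $e^{\tau\zeta/2}$.

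Define $d_i$ and $Q$ in the same way, with $wf_i$ in place of $p_i$. Then $d_{i+1}^2/d_i^2\sim\tau/(2i)$, and $d_{i+2}/d_i$ is classical of order $-1$. The matrix $Q$ is unit lower triangular, and it equals $Q^0$ times a regular matrix with symbol $1$. It is therefore regular and invertible.

Put $D=\operatorname{diag}(d_i)$, $\Theta=Q^\top Q$ and $\Gamma=V^\top V$. In the basis $(f_i)$, the eigenvalue problem for $L_WL_G$ is
$$D\Theta Dy=\mu\Gamma y.$$
Both $\Theta$ and $\Gamma$ are regular and bounded below. Label the eigenvalues decreasingly within each parity class. The min-max principle gives $\mu_i\asymp d_i^2$. This labeling is eventually decreasing overall, and reordering finitely many eigenpairs at the end affects none of the assertions.

*Step 4: the eigenvectors.* Write $\psi_i=\sum_jy_jf_j$, $x=Dy/d_i$ and $\eta=\mu_i/d_i^2\asymp1$. Let the subscripts $-,0,+$ denote indices below, equal to and above $i$, within its parity class. Set $\varepsilon_j=d_i/d_j$ for $j<i$, $\varepsilon_j=d_j/d_i$ for $j>i$, and $\varepsilon_i=0$. By Step 3, $i\varepsilon$ has expansions to every order. The eigenvalue equation becomes
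$$y_-=\varepsilon x_-,\qquad x_+=\varepsilon y_+,\qquad x_0=y_0,\qquad\eta=\frac{x^\top\Theta x}{y^\top\Gamma y},$$
$$\Theta_{--}x_-=\eta\,\varepsilon(\Gamma y)_--\Theta_{-0}y_0-\Theta_{-+}(\varepsilon y_+),$$
$$\Gamma_{++}y_+=\eta^{-1}\varepsilon(\Theta x)_+-\Gamma_{+0}y_0-\Gamma_{+-}(\varepsilon x_-).$$

Since $\|\psi_i\|_W=1$, we have $\|x\|_2\asymp\|y\|_2\asymp1$. The equations and Lemma 4(iv) show that the recentered $x$ and $y$ are bounded in $\mathfrak s$. They also give $\|y\|_2\lesssim|y_0|+1/i$. Hence $|y_0|\asymp1$ for large $i$, and we may rescale so that $y_0=1$.

Suppose that $x$ and $y$ have expansions to order $r$. Then so does $\eta$. In the equations for $x_\pm$ and $y_\pm$, every unknown on the right is multiplied by $\varepsilon$. Lemma 4(i,iv) therefore gives expansions to order $r+1$. By induction, $x$, $y$ and $\eta$ have expansions to every order.

In particular, $\mu_i/\mu_{i-2}$ is classical of order $-2$ with positive leading coefficient. Together with Step 3, this proves (a). After restoring the normalization, the orthogonal matrix
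$$U=(\langle\psi_i,e_j\rangle_W)_{j,i}$$
is regular, since its columns are $Vy/(y^\top\Gamma y)^{1/2}$.

*Step 5: conclusion.* By Lemma 4(i,ii), both $U$ and $U^{-1}=U^\top$ are bounded for every $|\cdot|_{r,\alpha}$. Hence (A.4) also holds when $u$ is the coefficient sequence in the basis $(\psi_i)$. The case $\ell=0$ is (b). Part (d) follows from the rapid off-diagonal decay of $U$, because $e_j$ is orthogonal to polynomials of degree below $j$.

For (c), let $\mathcal I\beta(x)=\int_{-1}^x\beta$. For $i\ge1$,
$$\sqrt{2i+1}\,(\widetilde{\mathcal I\beta})_i=\frac{\tilde\beta_{i-1}}{\sqrt{2i-1}}-\frac{\tilde\beta_{i+1}}{\sqrt{2i+3}}.$$
For $\ell\ge1$, (A.1) gives
$$|\tilde\beta|_{\ell,2\ell}\lesssim|\widetilde{\mathcal I\beta}|_{\ell-1,2\ell-2}+|\tilde\beta_0|+|\tilde\beta_1|.$$
The adjoint of $\mathcal I$ maps $H^{\ell-1}$ boundedly into $H^\ell$. By induction, $|\tilde\beta|_{\ell,2\ell}\lesssim\|\beta\|_{(H^\ell)^*}$. For every $\beta=\sum u_i\psi_i\in H^s$, we conclude from (A.4) that
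$$|\langle\beta,\nabla^{s+\ell}\psi_j^*\rangle|=|\nabla^{s+\ell}u_j|\lesssim j^{s+\ell}\|\beta\|_{(H^\ell)^*}.$$
Density and duality give (c). ∎
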